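# STABILITY OF STOCHASTIC OPTIMIZATION PROBLEMS WITHOUT MEASURABILITY – A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Lachout's stability theorem for ε-minimal solutions of a stochastic optimization problem on a metric space. The hypotheses are the original ones: the estimated measures converge, the objective satisfies an upper and a lower limit condition, and it is asymptotically large outside each neighbourhood of a compact set. The solutions need not be unique or measurable. The whole theorem is obtained from one intersection of nested compact sets.

The accompanying consistency theorem for ε-M-estimators in linear regression is also proved under its original hypotheses, which include weak convergence of the empirical measures, a domination condition and a condition on the loss at infinity. Here the proof consists of three applications of one Fatou inequality.

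*Keywords:* stochastic optimization, approximate minimizers, weak convergence, Fatou's lemma, M-estimators, outer probability

*AMS Subject Classification:* 90C15, 90C31, 62F10

## 1. INTRODUCTION

Let the objective of a minimization problem depend on an unknown probability measure, and let that measure be replaced by estimates. Lachout [6, Theorem 1] gave conditions under which approximate solutions of the estimated problems form a compact sequence whose cluster points approximately solve the true problem. From this main result he deduced statements on stochastic convergence [6, Theorems 2–4] and a consistency theorem for linear regression [6, Theorem 5]. We prove all five theorems at full strength. Like [6], we treat each sample path separately, as in Robinson [9]. Related results on approximate solutions are in [7, 8]. We know of no other proof of the five theorems in this generality.

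The closest general theory is that of epi-convergence [10, Chapter 7], and a short treatment on metric spaces is given by Schötz [11, Theorems 2.3 and 2.4]. We take from this theory the comparison of an approximate minimizer with a recovery sequence. The two theorems of [11] do not supply compactness: the first identifies cluster points when the tolerances vanish, and the second assumes precompactness to obtain convergence in distance. In [6], compactness comes from a topological lemma on sequences that eventually enter every neighbourhood of a compact set. That lemma is quoted without proof and applied to two sequences in turn.

We instead apply the hypothesis to the complement of a closed tail of the sequence itself. This produces a cluster point directly, so the topological lemma is not needed and a single claim yields every conclusion. The device is elementary, and arguments of this kind are familiar for compactoid filters; see [1]. The original proof of the general theorem was already elementary, so the saving at this point is modest.

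The larger saving is in regression. The proof in [6] verifies the general assumptions by a three-term truncation, uniform tightness, a separate lemma that is uniform over all directions, and the construction of a compact set. We need none of these. We use only Fatou's lemma for weakly converging measures, which is due to Serfozo [12] (see also [4]) and is proved below in a few lines. Its use for epi-convergence is known [3]. Here it also rules out escape to infinity, which epi-convergence alone does not. Examining the criterion at infinity is an old idea of Wald [14] and Huber [5], and passing to a limiting direction is a familiar step in robust regression. A close result for bounded losses and a unique minimizer is [2, Theorem 2].

The notions concerning nonmeasurable maps follow [13] and are recalled in the Appendix. We also need the following convergence from [6].

**Definition 1.** Let $\mathcal F$ be a family of real Borel functions on a metric space $\mathcal Y$. Borel probability measures $\mu_n$ on $\mathcal Y$ converge *$\mathcal F$-weakly* to $\mu$ if $\int h\,\mathrm d\mu_n\to\int h\,\mathrm d\mu$ whenever $h$ is bounded and continuous or $h\in\mathcal F$.

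For $\mathcal F=\emptyset$ this is weak convergence. Section 2 uses only the fact that the convergence passes to subsequences.

## 2. GENERAL RESULT

The true problem is to minimize $\mathsf f(\cdot\,|\,\mu_0)$ over a space $\mathcal X$. For $f:\mathcal X\to[-\infty,+\infty]$ put $\varphi(f)=\inf_{\mathcal X}f$. When this number is finite and $\varepsilon\ge0$, put

$$
\Psi(f;\varepsilon)=\{x\in\mathcal X \mid f(x)\le\varphi(f)+\varepsilon\},\qquad \Phi(f)=\Psi(f;0).
$$

The assumptions and their numbering are those of [6].

**Assumption A1.** The decision space $\mathcal X$, the space $\mathcal Y$ and the data spaces $\mathcal Z_t$, $t\in\mathbb N$, are metric.

**Assumption A2.** We are given a nonempty family $\mathcal P$ of Borel probability measures on $\mathcal Y$ and a possibly empty family $\mathcal F$ of real Borel functions on $\mathcal Y$.

**Assumption A3.** The objective $\mathsf f$ maps $\mathcal X\times\mathcal P$ into $[-\infty,+\infty]$.

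**Assumption A4.** The tolerances $\varepsilon_t$ are positive, and $\bar\varepsilon=\limsup_t\varepsilon_t$ is finite.

**Assumption A5.** The observations are arbitrary maps $Z_t:\Omega\to\mathcal Z_t$.

**Assumption A6.** Each $t\in\mathbb N$ and $z\in\mathcal Z_t$ determine a Borel probability measure $\mu_t(\cdot\,|\,z)$ on $\mathcal Y$. These measures form the family $\mathcal P_{\rm emp}$.

**Assumption A7.** $\mathcal P_{\rm emp}\cup\{\mu_0\}\subset\mathcal P$.

**Assumption A8.** The value $\varphi(\mathsf f(\cdot\,|\,\nu))$ is finite for each $\nu\in\mathcal P$.

Write $f_0=\mathsf f(\cdot\,|\,\mu_0)$. Call a sequence $(\nu_n)$ *admissible* if it lies in $\mathcal P_{\rm emp}$ and converges $\mathcal F$-weakly to $\mu_0$.

**Assumption A9.** For each admissible $(\nu_n)$ there are points $\tilde\theta_n\in\mathcal X$, converging to a point of $\Phi(f_0)$, with

$$
\limsup_n\mathsf f(\tilde\theta_n\,|\,\nu_n)\le\varphi(f_0).
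$$

**Assumption A10.** Some compact set $K\subset\mathcal X$ has the following two properties for each admissible $(\nu_n)$.

1. If $\theta_n\in\mathcal X$ and $\theta_n\to\theta\in K$, then $\liminf_n\mathsf f(\theta_n\,|\,\nu_n)\ge f_0(\theta)$.
2. If $G\supset K$ is open, then $\liminf_n\inf_{\theta\in\mathcal X\setminus G}\mathsf f(\theta\,|\,\nu_n)>\varphi(f_0)+\bar\varepsilon$.

**Definition 2.** For a sequence $(x_t)$ in a metric space, the set of its *cluster points*, that is, of the limits of its convergent subsequences, is

$$
\mathsf{Ls}(x_t)=\bigcap_{m}\overline{\{x_t\mid t\ge m\}}. \tag{1}
$$

The sequence is *compact* if every subsequence has a cluster point. It is *attracted by* a set $S$ if every subsequence has a cluster point in $S$.

The only cluster point of a convergent subsequence is its limit. Hence "attracted by $S$" means exactly "compact, with $\emptyset\ne\mathsf{Ls}(x_t)\subset S$".

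**Theorem 1** ([6, Theorem 1]). Assume A1–A10. Let $\omega\in\Omega$ be such that $\mu_t(\cdot\,|\,Z_t(\omega))\to\mu_0$ $\mathcal F$-weakly, and write $f_t=\mathsf f\big(\cdot\,|\,\mu_t(\cdot\,|\,Z_t(\omega))\big)$ for $t\ge1$. Then $\Phi(f_0)\cap K\neq\emptyset$. Moreover, every sequence $\hat\theta_t\in\Psi(f_t;\varepsilon_t)$ is compact and satisfies

$$
\emptyset\ne\mathsf{Ls}(\hat\theta_t)\subset\Psi(f_0;\bar\varepsilon)\cap K .
$$

Such sequences exist because $\varphi(f_t)$ is finite and $\varepsilon_t>0$.

*Proof.* Put $c=\varphi(f_0)+\bar\varepsilon$.

1. *Let $T\subset\mathbb N$ be infinite, and let $x_t\in\mathcal X$, $t\in T$, satisfy $a:=\limsup_{t\in T}f_t(x_t)\le c$. Then $(x_t)_{t\in T}$ has a cluster point $\eta\in K$ with $f_0(\eta)\le a$.*

   Let $C_m$ be the closure of $\{x_t\mid t\in T,\ t\ge m\}$. This set meets $K$, since otherwise A10.2 with $G=\mathcal X\setminus C_m$ would give
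   $$
   c<\liminf_t\,\inf_{C_m}f_t\le a .
   $$
   The decreasing compact sets $C_m\cap K$ therefore have a common point $\eta$. By (1), a subsequence of $(x_t)_{t\in T}$ converges to $\eta$. Along it, A10.1 gives $f_0(\eta)\le a$.

2. For the sequence $\tilde\theta_t$ of A9 we have $a\le\varphi(f_0)$, so step 1 yields a point of $\Phi(f_0)\cap K$. Since $f_t(\hat\theta_t)\le f_t(\tilde\theta_t)+\varepsilon_t$, every subsequence of $(\hat\theta_t)$ has $a\le c$. By step 1, $(\hat\theta_t)$ is attracted by $\Psi(f_0;\bar\varepsilon)\cap K$. □

**Remark 1.** The convergence of $\tilde\theta_n$ was not used. Thus A9 can be weakened to $\limsup_n\varphi(\mathsf f(\cdot\,|\,\nu_n))\le\varphi(f_0)$ for each admissible $(\nu_n)$: take for $\tilde\theta_n$ any $1/n$-minimal solution. The existence of a true minimizer then need not be assumed.

From now on $(\Omega,\mathcal A,\mathsf{prob})$ is a probability space. The next lemma turns attraction into stochastic convergence. Its parts (ii) and (iii) are special cases of facts in [13, Section 1.9], and we include their proof.

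**Lemma 1.** Let $S$ be a subset of a metric space $\mathcal X$, and let $\xi_t:\Omega\to\mathcal X$ be arbitrary maps. Suppose that $(\xi_t(\omega))$ is attracted by $S$ for all $\omega$ in a set $\Omega_0$ with $\mathsf{prob}_*(\Omega_0)=1$. Then $\operatorname{dist}(\xi_t,S)\to0$

- (i) almost surely;
- (ii) in outer probability, if $(\xi_t)$ is asymptotically measurable;
- (iii) outer almost surely and in outer probability, if $(\xi_t)$ is strongly asymptotically measurable.

*Proof.* The set $S$ is nonempty because $\Omega_0$ is. A subsequence that stays at distance at least $\delta>0$ from $S$ has no cluster point in $S$. So $D_t=\operatorname{dist}(\xi_t,S)\to0$ on $\Omega_0$, which gives (i).

The map $V_t=\min\{1,D_t\}$ is a bounded continuous function of $\xi_t$. Choose its measurable minorant and majorant so that $0\le (V_t)_*\le V_t\le V_t^*\le1$. The measurable event $\{(V_t)_*\to0\}$ contains $\Omega_0$, so it has probability one. The gap $V_t^*-(V_t)_*$ tends to zero in mean in case (ii) and almost surely in case (iii). Hence $V_t^*\to0$ in probability in both cases, and almost surely in case (iii).

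Finally, the function equal to $V_t^*$ where $V_t^*<1$ and to $+\infty$ elsewhere is a measurable majorant of $D_t$. It tends to zero in the same senses as $V_t^*$. □

**Theorem 2** ([6, Theorems 2–4]). Assume A1–A10, and let $\mu_t(\cdot\,|\,Z_t(\omega))\to\mu_0$ $\mathcal F$-weakly for all $\omega$ in a set $\Omega_0$ with $\mathsf{prob}_*(\Omega_0)=1$. Let the maps $\hat\theta_t:\Omega\to\mathcal X$ satisfy $\hat\theta_t(\omega)\in\Psi(f_t;\varepsilon_t)$ for $\omega\in\Omega_0$, with $f_t$ as in Theorem 1. Then

$$
\operatorname{dist}\big(\hat\theta_t,\ \Psi(f_0;\bar\varepsilon)\cap K\big)\to0\quad\text{almost surely.}
$$

If $(\hat\theta_t)$ is asymptotically measurable, the convergence holds in outer probability. If it is strongly asymptotically measurable, the convergence holds outer almost surely and in outer probability.

*Proof.* By Theorem 1, Lemma 1 applies with $S=\Psi(f_0;\bar\varepsilon)\cap K$. □

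## 3. LINEAR REGRESSION

Let $X_i:\Omega\to\mathbb R^d$ and $\mathrm e_i:\Omega\to\mathbb R$ be arbitrary maps, let $\beta_0\in\Theta\subset\mathbb R^d$, and let

$$
Y_i=X_i^\top\beta_0+\mathrm e_i,\qquad i\in\mathbb N .
$$

Write $\nu_t=\frac1t\sum_{i=1}^t\delta_{(X_i,\mathrm e_i)}$ for the empirical measure of regressors and errors. It depends on $\omega$. Given a loss $\rho$ and the limit measure $\nu$ of Assumption R3 below, define on $\Theta$

$$
\begin{aligned}
g_t(\beta)&=\frac1t\sum_{i=1}^t\rho(Y_i-X_i^\top\beta)=\int\rho\big(e+x^\top(\beta_0-\beta)\big)\,\nu_t(\mathrm dx,\mathrm de),\\
g(\beta)&=\int\rho\big(e+x^\top(\beta_0-\beta)\big)\,\nu(\mathrm dx,\mathrm de).
\end{aligned}
$$

The symbols $\varphi,\Phi,\Psi$ now refer to minimization over $\Theta$. An *$\varepsilon_t$-M-estimator* is any choice of $\hat\beta_t\in\Psi(g_t;\varepsilon_t)$. The assumptions are again those of [6].

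**Assumption R1.** The set $\Theta$ is closed.

**Assumption R2.** The tolerances $\varepsilon_t$ are positive, with upper limit $\bar\varepsilon$.

**Assumption R3.** For some Borel probability measure $\nu$ on $\mathbb R^{d+1}$, we have $\nu_t\to\nu$ weakly on a set $\Omega_1$ with $\mathsf{prob}_*(\Omega_1)=1$.

**Assumption R4.** $g(\beta_0)\le g(\beta)$ for all $\beta\in\Theta$.

**Assumption R5.** The loss $\rho$ is a continuous map of $\mathbb R$ into $[0,+\infty)$.

**Assumption R6.** We have $\rho(r)\le\psi(|r|)$ for all $r\in\mathbb R$, where $\psi:[0,+\infty)\to[0,+\infty)$ is continuous and nondecreasing. Moreover, on a set $\Omega_2$ with $\mathsf{prob}_*(\Omega_2)=1$,

$$
\int\psi(|e|+s\|x\|)\,\mathrm d\nu_t\xrightarrow[t\to+\infty]{}\int\psi(|e|+s\|x\|)\,\mathrm d\nu<+\infty\qquad\text{for all }s>0 .
$$

(In [6] one letter is printed for both $s$ and $t$. The proof there shows that they are distinct variables.)

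**Assumption R7.** The quantities

$$
\mathsf H=\liminf_{|r|\to+\infty}\rho(r)\in[0,+\infty],\qquad
\mathsf M=\inf_{\|\gamma\|=1}\nu\{(x,e)\mid x^\top\gamma\ne0\}
$$

satisfy $\mathsf M>0$ and $\mathsf H\mathsf M>g(\beta_0)+\bar\varepsilon$.

Our tool is the following known form of Fatou's lemma; see [12, Lemma 3.2] and [4, Theorem 1.1]. We prove it by the classical Pasch–Hausdorff regularization.

**Lemma 2.** Let Borel probability measures $\lambda_n$ on $\mathbb R^m$ converge weakly to $\lambda$. Let $h_n,h:\mathbb R^m\to[0,+\infty]$ be Borel functions with

$$
\liminf_{n\to+\infty,\ w\to z}h_n(w)\ge h(z)\qquad\text{for all }z,
$$

where $w=z$ is allowed. Then $\liminf_n\int h_n\,\mathrm d\lambda_n\ge\int h\,\mathrm d\lambda$.

*Proof.* The functions

$$
u_k(z)=\min\Big\{k,\ \inf_{n\ge k,\ w\in\mathbb R^m}\big(h_n(w)+k\|w-z\|\big)\Big\}
$$

are nonnegative, bounded and $k$-Lipschitz, and they increase with $k$. Since $u_k\le h_n$ for $n\ge k$, weak convergence gives $\liminf_n\int h_n\,\mathrm d\lambda_n\ge\int u_k\,\mathrm d\lambda$.

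If $a<h(z)$, there is $\delta>0$ such that $h_n(w)>a$ for all large $n$ and all $w$ with $\|w-z\|<\delta$. Then $u_k(z)\ge\min\{k,a,k\delta\}$ for large $k$. Hence $\lim_ku_k\ge h$, and monotone convergence completes the proof. □

**Theorem 3** ([6, Theorem 5]). Assume R1–R7. Then $\beta_0\in\Phi(g)$, and an $\varepsilon_t$-M-estimator $\hat\beta_t(\omega)$ exists for all $t$ and $\omega$. For any choice of the estimators and any $\omega\in\Omega_1\cap\Omega_2$, the sequence $(\hat\beta_t(\omega))$ is compact and

$$
\emptyset\ne\mathsf{Ls}\big(\hat\beta_t(\omega)\big)\subset\Psi(g;\bar\varepsilon).
$$

Furthermore, $\operatorname{dist}(\hat\beta_t,\Psi(g;\bar\varepsilon))\to0$ almost surely. If $(\hat\beta_t)$ is asymptotically measurable, this convergence holds in outer probability. If it is strongly asymptotically measurable, the convergence holds outer almost surely and in outer probability.

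*Proof.* Assumption R4 says that $\beta_0\in\Phi(g)$, and R7 shows that $c=g(\beta_0)+\bar\varepsilon$ is finite. Estimators exist because $0\le\varphi(g_t)\le g_t(\beta_0)<+\infty$ and $\varepsilon_t>0$. Fix $\omega\in\Omega_1\cap\Omega_2$ and put

$$
b_t=\beta_0-\hat\beta_t,\qquad h_t(x,e)=\rho(e+x^\top b_t).
$$

1. *Upper bound.* The function $\psi(|e|+\|x\|)-\rho(e)$ is nonnegative and continuous. Apply Lemma 2 to this fixed integrand. By R6, the integrals of its first term converge to a finite limit, which cancels and leaves
   $$
   \limsup_tg_t(\beta_0)\le g(\beta_0). \tag{2}
   $$
   Since $\int h_t\,\mathrm d\nu_t=g_t(\hat\beta_t)\le g_t(\beta_0)+\varepsilon_t$, we obtain
   $$
   \limsup_t\int h_t\,\mathrm d\nu_t\le c. \tag{3}
   $$

2. *Boundedness.* If $(b_t)$ is unbounded, pass to a subsequence with $\|b_t\|\to+\infty$ and $b_t/\|b_t\|\to\gamma$, where $\|\gamma\|=1$. As $t\to+\infty$ along it and $(x',e')\to(x,e)$,
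   $$
   \frac{e'+x'^\top b_t}{\|b_t\|}\to x^\top\gamma .
   $$
   So $|e'+x'^\top b_t|\to+\infty$ whenever $x^\top\gamma\ne0$. Lemma 2 therefore applies to $h_t$, with $h=\mathsf H$ on $\{x^\top\gamma\ne0\}$ and $h=0$ elsewhere. Together with (3) it gives
   $$
   c\ge\mathsf H\,\nu\{x^\top\gamma\ne0\}\ge\mathsf H\mathsf M,
   $$
   contrary to R7.

3. *Cluster points.* By step 2 and R1, every subsequence of $(\hat\beta_t)$ has a further subsequence converging to some $\beta\in\Theta$. Along it, Lemma 2 applies to $h_t$ with $h(x,e)=\rho(e+x^\top(\beta_0-\beta))$. Together with (3) it gives $g(\beta)\le c$.

Thus $(\hat\beta_t(\omega))$ is attracted by $\Psi(g;\bar\varepsilon)$. Each of $\Omega_1$ and $\Omega_2$ contains an event of probability one, hence so does their intersection. Lemma 1 now gives the remaining assertions. □

**Remark 2.** Assumption R6 was used only to obtain (2), and after that point only lower semicontinuity of $\rho$ was needed. Theorem 3 therefore remains true for a lower semicontinuous $\rho:\mathbb R\to[0,+\infty)$, provided that R6 is replaced by the requirement that (2) hold on a set $\Omega_2$ of inner probability one. This version imposes no moment condition on the regressors.

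## APPENDIX

We recall the notions used in Lemma 1; see [13, Sections 1.2, 1.3 and 1.9].

**Definition 3.** For $B\subset\Omega$, the *outer* and *inner probabilities* are

$$
\mathsf{prob}^*(B)=\inf\{\mathsf{prob}(A)\mid B\subset A\in\mathcal A\},\qquad \mathsf{prob}_*(B)=1-\mathsf{prob}^*(\Omega\setminus B).
$$

We quote one fact [13, Lemma 1.2.1]. Every map $V:\Omega\to[-\infty,+\infty]$ has a measurable majorant $V^*\ge V$ such that $V^*\le U$ almost surely for each measurable $U\ge V$. Put $V_*=-(-V)^*$. For bounded $V$, the outer and inner expectations of $V$ equal $\mathsf E[V^*]$ and $\mathsf E[V_*]$.

**Definition 4.** Maps $D_t:\Omega\to[0,+\infty)$ tend to zero

- *almost surely* if $\mathsf{prob}_*(D_t\to0)=1$;
- *in outer probability* if $\mathsf{prob}^*(D_t>\delta)\to0$ for each $\delta>0$;
- *outer almost surely* if $D_t^*\to0$ almost surely.

**Definition 5.** A sequence of maps $\xi_t$ from $\Omega$ to a metric space is *asymptotically measurable* if $\mathsf E[h(\xi_t)^*-h(\xi_t)_*]\to0$ for each bounded continuous real function $h$. It is *strongly asymptotically measurable* if $h(\xi_t)^*-h(\xi_t)_*\to0$ almost surely for each such $h$.
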